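# A Direct Comparison of the Back Door Criterion and the Conditional IV Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuroki and Cai found two d-separation conditions under which the back door estimator of a total effect is asymptotically at least as accurate as the conditional instrumental variable (IV) estimator. This paper proves their result in two lines, from the fact that conditioning does not increase the variance of a normal variable. The proof needs no intermediate estimator and no identity between regression coefficients. Changing one line gives a second graphical condition, under which the earlier approach fails.

## 1 INTRODUCTION

A path diagram may offer more than one way to estimate the total effect of a treatment $X$ on a response $Y$. One can adjust for covariates $\boldsymbol S$ that meet the back door criterion (Pearl, 2000), or use an instrument $Z$ together with covariates $\boldsymbol T$ (Brito and Pearl, 2002). When $\boldsymbol S=\boldsymbol T$, the advantage of least squares is classical (e.g. Wooldridge, 2010, Chapter 5). When the sets differ, either estimator can be the better one. The main result of Kuroki and Cai (2004, Proposition 2) is a graphical condition that decides in favor of the back door criterion.

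Their proof has two stages, joined by a third estimator, the least squares estimator adjusted for $\boldsymbol T$. Later work shortens each stage. Henckel, Perković and Maathuis (2022) compare two adjustment sets through the monotonicity of conditional variances. Henckel, Buttenschön and Maathuis (2024) write the IV variance in terms of the response with the treatment effect subtracted, and compare it with least squares on the same covariates.

In this paper, we borrow the monotonicity argument from the first of these papers and the form of the IV variance from the second. Our contribution is to dispense with the third estimator. Subtracting a multiple of $X$ from $Y$ changes no variance conditional on $X$, so the two estimators can be compared directly, numerator with numerator and denominator with denominator.

Section 2 gives the setting, Section 3 the proof, and Section 4 an example. Kuroki and Cai take the two asymptotic variance formulas as known. For completeness, the Appendix derives both in one calculation.

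## 2 IDENTIFIABILITY CRITERIA FOR TOTAL EFFECTS

### 2.1 PATH DIAGRAM

**DEFINITION 1**

A path diagram is a directed acyclic graph $G$ whose vertices are random variables obeying

$$V_i=\sum_{V_j\in \mathrm{pa}(V_i)}\alpha_{v_iv_j}V_j+\epsilon_{v_i},$$

with independent normal errors of mean zero and positive variance. The total effect $\tau_{yx}$ is obtained by multiplying the coefficients along each directed path from $X$ to $Y$ and summing over the paths. □

We use d-separation in its usual sense, and need only its basic property: if $\boldsymbol C$ d-separates $\boldsymbol A$ from $\boldsymbol B$ in $G$, then $\boldsymbol A$ and $\boldsymbol B$ are conditionally independent given $\boldsymbol C$ (Pearl, 2000). Members of $\boldsymbol C$ are discarded from $\boldsymbol A$ and $\boldsymbol B$ in such a statement. Thus the sets $\boldsymbol S$ and $\boldsymbol T$ below may overlap, coincide or be empty.

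We write $\sigma_{xy\cdot t}=cov(X,Y|\boldsymbol T)$, $\beta_{yx\cdot t}=\sigma_{xy\cdot t}/\sigma_{xx\cdot t}$ and $\rho^2_{xz\cdot t}=\sigma^2_{xz\cdot t}/(\sigma_{xx\cdot t}\sigma_{zz\cdot t})$, and likewise for other variables. By normality, these quantities are constants. A hat marks the sample version based on $n$ independent observations, and $a.var$ denotes the asymptotic variance.

### 2.2 IDENTIFIABILITY CRITERIA

Let $G_{\underline X}$ denote $G$ without the arrows leaving $X$. Covariate sets contain neither $X$ nor $Y$.

**DEFINITION 2**

Relative to $(X,Y)$:

1. $\boldsymbol S$ satisfies the back door criterion if it contains no descendant of $X$ and d-separates $X$ from $Y$ in $G_{\underline X}$.

2. $Z$ is a conditional IV given $\boldsymbol T$ if $\boldsymbol T$ consists of nondescendants of $X$ or $Y$ and, in $G_{\underline X}$, $Z$ is d-separated from $Y$ and d-connected to $X$ given $\boldsymbol T$. □

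The corresponding estimators of $\tau_{yx}$ are $\hat\beta_{yx\cdot s}$ and $\hat\theta=\hat\sigma_{yz\cdot t}/\hat\sigma_{xz\cdot t}$. The IV method presupposes $\sigma_{xz\cdot t}\ne0$, and we put $\theta=\sigma_{yz\cdot t}/\sigma_{xz\cdot t}$. Then

$$n\cdot a.var(\hat\beta_{yx\cdot s})=\frac{\sigma_{yy\cdot xs}}{\sigma_{xx\cdot s}},\qquad
n\cdot a.var(\hat\theta)=\frac{var(Y-\theta X|\boldsymbol T)}{\rho^2_{xz\cdot t}\,\sigma_{xx\cdot t}}. \tag{1}$$

The second formula is equation (2) of Kuroki and Cai (2004), who expand the numerator and write $\tau_{yx}$ for $\theta$. The value of $\theta$ plays no part in the comparison below.

## 3 SELECTION OF IDENTIFIABILITY CRITERIA

### 3.1 LEMMA

We need one standard fact.

**LEMMA 1**

For jointly normal $A$, $\boldsymbol B$ and $\boldsymbol C$,

$$var(A|\boldsymbol B,\boldsymbol C)\le var(A|\boldsymbol B),$$

with equality if $A$ is conditionally independent of $\boldsymbol C$ given $\boldsymbol B$. □

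**PROOF**

The left side is the minimum of $var(A-\boldsymbol b'\boldsymbol B-\boldsymbol c'\boldsymbol C)$ over $\boldsymbol b$ and $\boldsymbol c$, and the right side is the minimum subject to $\boldsymbol c=\boldsymbol 0$. Under conditional independence, the two conditional distributions of $A$ coincide. Q.E.D.

### 3.2 EARLIER PROOFS: REVIEW

The earlier approach establishes separately the two inequalities

$$a.var(\hat\beta_{yx\cdot s})\le a.var(\hat\beta_{yx\cdot t})\le a.var(\hat\theta). \tag{2}$$

For the first, Kuroki and Cai use three lemmas. These rest on Cochran's formula for omitted regressors, collapsibility of regression coefficients, and matrix expressions for differences of residual variances. For the second, they decompose $\sigma_{yy\cdot t}$ and complete a square in $\tau_{yx}$.

The shortest version of this approach that we know obtains the first inequality by the argument behind Theorem 3.4 of Henckel et al. (2022), which applies Lemma 1 to the numerator and to the denominator. The second inequality still needs its own proof. One can complete the square as before, or follow Lemma D.2 of Henckel et al. (2024). The latter starts from $\beta_{yx\cdot t}=\tau_{yx}$, which is not among the present hypotheses and must first be derived.

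### 3.3 BACK DOOR CRITERION vs. CONDITIONAL IV METHOD: DIRECT PROOF

**PROPOSITION 1** (Kuroki and Cai, 2004, Proposition 2)

In a path diagram $G$, let $\boldsymbol S$ satisfy the back door criterion and let $Z$ be a conditional IV given $\boldsymbol T$, both relative to $(X,Y)$. Assume that, in $G$,

(a) $\boldsymbol S\cup\{X\}$ d-separates $\boldsymbol T$ from $Y$, and

(b) $\boldsymbol T$ d-separates $X$ from $\boldsymbol S$.

Then $a.var(\hat\beta_{yx\cdot s})\le a.var(\hat\sigma_{yz\cdot t}/\hat\sigma_{xz\cdot t})$. □

**PROOF**

Apply Lemma 1, using (a) in the first line and (b) in the second:

$$\sigma_{yy\cdot xs}=var(Y|X,\boldsymbol S,\boldsymbol T)=var(Y-\theta X|X,\boldsymbol S,\boldsymbol T)\le var(Y-\theta X|\boldsymbol T), \tag{3}$$

$$\sigma_{xx\cdot s}\ge var(X|\boldsymbol S,\boldsymbol T)=\sigma_{xx\cdot t}\ge\rho^2_{xz\cdot t}\,\sigma_{xx\cdot t}>0. \tag{4}$$

Dividing (3) by (4) compares the two ratios in (1), as required. Q.E.D.

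The whole proof takes the same applications of Lemma 1 as the short proof of the first inequality in (2) alone. Of the second stage, only $\rho^2_{xz\cdot t}\le1$ remains. No square is completed, and the coefficient $\beta_{yx\cdot t}$ never appears.

The case $\boldsymbol S=\boldsymbol T$ is included, since (a) and (b) are then vacuous. Definition 2 serves only to give the estimators their causal meaning: the inequality holds for every nonsingular normal distribution with $\sigma_{xz\cdot t}\neq0$ and the two conditional independences.

Because (3) does not use (b), we can also change the hypothesis that controls the denominators.

**PROPOSITION 2**

Proposition 1 remains true when (b) is replaced by

(b′) $Z\notin\boldsymbol S$, and $\boldsymbol T$ d-separates $Z$ from $\boldsymbol S$ in $G$. □

**PROOF**

By (b′), the residual $R=Z-E(Z|\boldsymbol T)$ equals $Z-E(Z|\boldsymbol S,\boldsymbol T)$, so it is uncorrelated with $\boldsymbol S$. Hence

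$$\sigma_{xz\cdot t}=cov(X,R)=cov\big(X-E(X|\boldsymbol S),\,R\big).$$

The Cauchy–Schwarz inequality gives $\sigma_{xx\cdot s}\ge\sigma^2_{xz\cdot t}/\sigma_{zz\cdot t}=\rho^2_{xz\cdot t}\sigma_{xx\cdot t}$, which replaces (4). Q.E.D.

## 4 NUMERICAL EXAMPLE

The direct comparison can succeed where the chain (2) is false. Let $Z,S,\epsilon_x,\epsilon_y$ be independent standard normal variables, let $\boldsymbol T$ be empty, and put

$$X=Z+2S+\epsilon_x,\qquad Y=X+S+\epsilon_y.$$

Here $\{S\}$ satisfies the back door criterion, $Z$ is an IV, and (a) and (b′) hold. From (1),

$$n\cdot a.var(\hat\beta_{yx\cdot s})=\tfrac12,\qquad n\cdot a.var(\hat\theta)=2,$$

in agreement with Proposition 2.

The intermediate estimator $\hat\beta_{yx}$, however, converges to $4/3$, whereas $\tau_{yx}=1$. Moreover, $n\cdot a.var(\hat\beta_{yx})=\sigma_{yy\cdot x}/\sigma_{xx}=(4/3)/6=2/9$. This is less than $1/2$, so the first inequality in (2) fails.

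## 5 CONCLUSION

This paper reduced the theorem of Kuroki and Cai to one comparison for each of its two d-separation conditions. Condition (a) orders the numerators of the asymptotic variances, and condition (b) orders the denominators. The two comparisons do not depend on each other, so no third estimator is needed, and the separation in (b) may be required of the instrument instead of the treatment.

## 6 APPENDIX

We derive the standard formulas (1), using the familiar fact that least squares is the IV method with $X$ as its own instrument.

Put $U=Y-\theta X$. The definition of $\theta$ gives $\sigma_{uz\cdot t}=0$. Hence, given $Z$ and $\boldsymbol T$, the variable $U$ is normal with variance $\sigma_{uu\cdot t}$ and a mean that is linear in $\boldsymbol T$ alone.

Let $\boldsymbol x,\boldsymbol y,\boldsymbol u$ be the vectors of the $n$ values of $X,Y,U$. Let $\boldsymbol r$ be the residual vector from the sample regression of $Z$ on $\boldsymbol T$ and a constant; it is almost surely nonzero when $n>|\boldsymbol T|+1$. Since $\hat\theta=\boldsymbol r'\boldsymbol y/\boldsymbol r'\boldsymbol x$,

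$$\sqrt n\,(\hat\theta-\theta)=\frac{\boldsymbol r'\boldsymbol u}{\sqrt{\boldsymbol r'\boldsymbol r}}\cdot\frac{\sqrt{\boldsymbol r'\boldsymbol r/n}}{\boldsymbol r'\boldsymbol x/n}.$$

Given the observations of $Z$ and $\boldsymbol T$, the vector $\boldsymbol r$ is fixed and orthogonal to the conditional mean of $\boldsymbol u$. The first factor is therefore exactly $N(0,\sigma_{uu\cdot t})$. The second tends to $\sqrt{\sigma_{zz\cdot t}}/\sigma_{xz\cdot t}$ by the law of large numbers. By Slutsky's theorem, the product has a centered normal limit with variance

$$\frac{\sigma_{uu\cdot t}\,\sigma_{zz\cdot t}}{\sigma^2_{xz\cdot t}}=\frac{\sigma_{uu\cdot t}}{\rho^2_{xz\cdot t}\,\sigma_{xx\cdot t}}.$$

This is the second formula in (1).

The same calculation applies with $(X,\boldsymbol S)$ in place of $(Z,\boldsymbol T)$. The estimator is then $\hat\beta_{yx\cdot s}$, the correlation equals 1, and $\sigma_{ux\cdot s}=0$ gives $\sigma_{uu\cdot s}=\sigma_{uu\cdot xs}=\sigma_{yy\cdot xs}$. This is the first formula.
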